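\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\widetilde{\mathcal O}}
\newcommand{\Oh}{\mathcal O}
\newcommand{\J}{\mathcal J}
\newcommand{\Li}{\mathcal L}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\blk}{\operatorname{blkdiag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Butterfly structure of eigenvectors and arbitrary functions of
symmetric banded or hierarchically semiseparable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast methods for functions of banded and hierarchically semiseparable (HSS)
matrices usually rest on polynomial or rational approximation, and their cost
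grows with the degree that the function requires. We show that for real
symmetric matrices the diagonal can be computed at a cost that does not depend on
the function. If $A$ has order $n$ and HSS rank $k$, then $\Ot(nk^{\omega-1})$
operations and $n$ evaluations of $f$ give the diagonal, or any band of width
$k$, of $f(\widetilde A)$ with error $\varepsilon\max|f|$. Here $\widetilde A$
is within $\varepsilon\|A\|$ of $A$ and is the same for all $f$, $\omega\le3$ is
the exponent of dense linear algebra, and $\Ot$ hides powers of
$\log(n/\varepsilon)$. Neither smoothness of $f$ nor a spectral gap is assumed,
and dense operations need only be accurate to $\Oh(\log(n/\varepsilon))$ bits.
The result follows from a structure theorem. Up to an error $\varepsilon$,
$\widetilde A$ has an eigenvector matrix that is a butterfly matrix of rank
$\Oh(k\log^2(n/\varepsilon))$, in a format where the partition of the columns may
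depend on the row block. We construct it by dividing the index set and the
spectrum simultaneously.
\end{abstract}

\section{Introduction}

Many applications need selected entries of a matrix function $f(A)$, where
$A\in\R^{n\times n}$ is large and symmetric. The diagonal of $f(A)$ contains the
charge density of an electronic system~\cite{Lin} or the subgraph centralities of
a network~\cite{EH}. Other choices of $f$ give local densities of states and
return amplitudes of waves. We consider matrices $A$ that are banded or, more
generally, hierarchically semiseparable (HSS) of rank $k$, and we ask how the
cost of computing such entries depends on $f$.

The established methods start from approximation theory. A polynomial approximant
makes $f(A)$ nearly banded~\cite{BR}, and a rational approximant reduces the
diagonal to one selected inversion per pole~\cite{Lin}. Cortinovis, Kressner, and
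Massei~\cite{CKM}, whose work is our starting point, apply the Krylov updates
of~\cite{BKS,BCKS} recursively. They obtain a divide-and-conquer (D\&C) method
whose error is governed by best rational approximation, and they show that in
some settings the trace and the diagonal converge twice as fast as the whole
matrix. Casulli, Kressner, and Robol~\cite{CKR} reach a cost linear in $n$ for a
fixed number of poles. All these methods become expensive when the degree is
large. For $\cos(tx)$, for example, the degree grows linearly with $t$. The
obstacle lies in $f(A)$ itself. If $A=\frac12\operatorname{tridiag}(1,0,1)$ has
even order $n$ and $f$ is the Chebyshev polynomial of degree $n+1$, then $-f(A)$
is the permutation that reverses the indices. No matrix of HSS rank below $n/2$
approximates it with error less than one.

A spectral decomposition avoids approximating $f$. Building on Gu and
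Eisenstat~\cite{GE}, the solvers of Vogel et al.~\cite{Vogel} and of Ou and
Xia~\cite{OX} diagonalize a symmetric HSS matrix with $\Oh(k^2n\log^2n)$
operations. This gives the trace of $f(A)$, and products of $f(A)$ with vectors,
for any $f$. However, the eigenvector matrix is stored as a product of
Cauchy-like factors, and extracting the diagonal of $f(A)$ by matrix-vector
products takes quadratic time. If rounding is ignored, nearly linear operation
counts for polynomial $f$ can be derived from fast polynomial
arithmetic~\cite{DeSa} and differentiation of the trace~\cite{BS}, but this route
gives no useful bound on the working precision. We know of no earlier method that
computes the diagonal for arbitrary $f$ in nearly linear time and with
logarithmic precision.

The structure we use comes from another area. Butterfly
factorizations~\cite{MB,OWR,Li,Persson} compress matrices whose blocks have low
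rank whenever their area is about $n$. They are applied to several eigenvector
matrices, including classical orthogonal polynomials~\cite{OWR}, associated
Legendre functions~\cite{Tygert}, and Laplace eigenfunctions on
manifolds~\cite{BPO}. The required rank bounds are typically derived from
explicit formulas for the kernel, or taken as a hypothesis and tested
numerically, as in~\cite{Tygert}. Dao et al.~\cite[Appendix~A.6]{Dao} leave open
whether general orthogonal polynomial transforms can be represented by butterfly
matrices.

In this paper we prove that butterfly structure follows from the low-rank
structure of $A$ alone. Up to a backward error $\varepsilon$, every real symmetric
HSS matrix has an eigenvector matrix that is $\varepsilon$-close to a butterfly
matrix of rank $\Oh(k\log^2(n/\varepsilon))$ with $\Ot(nk)$ parameters
(Theorem~\ref{thm:butterfly}). Here $\Ot$ hides powers of $\log(n/\varepsilon)$.
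The partition of the columns must be allowed to depend on the row block. The
factorization costs $\Ot(nk^{\omega-1})$ operations, where $\omega$ is the
exponent of dense linear algebra. Our main result, Theorem~\ref{thm:main}, is that
the diagonal or any band of width $k$ of an arbitrary matrix function can then be
computed at the same cost. Forward error bounds hold for Lipschitz functions, at a
cost polylogarithmic in the Lipschitz constant. For orthogonal polynomials at
their Gauss nodes we obtain an approximate butterfly factorization for every
measure on $[-1,1]$, with a rank that is also polylogarithmic in the inverse node
spacing. This answers a numerical version of the question in~\cite{Dao}, but not
its exact algebraic form.

Our algorithm keeps, for every diagonal block and every window of the spectrum, a
small projected matrix that is accurate in that window. When two blocks are
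merged, the windows are refined, so the projected matrices stay small. Retaining
local eigenvectors on a tree of substructures is the idea of automated multilevel
substructuring~\cite{BL}, and resolving a low-rank coupling with Krylov subspaces
is the idea of~\cite{BKS,BCKS,CKM,CKR}. What we add is the nesting of the windows
and a projection that preserves both residuals and eigenvalue counts in a window.

Section~\ref{sec:window} treats a single spectral window. Section~\ref{sec:dc}
presents and analyzes the D\&C algorithm. Section~\ref{sec:functions} covers
matrix functions, inexact arithmetic, and examples, and
Section~\ref{sec:conclusions} concludes.

\section{Low-rank structure in a spectral window}\label{sec:window}

We write $\|\cdot\|$ for the spectral norm and $M-\theta$ for a shift by a
multiple of the identity. For symmetric $M$, the number of eigenvalues smaller
than $\theta$ is $\nu(M,\theta)$. An \emph{isometry} is a matrix with orthonormal
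columns.

\subsection{Blocks of the eigenvector matrix}

We begin with a rank bound that explains why butterfly structure should be
expected. It is in the spirit of the time-frequency concentration theorems for
Fourier matrices~\cite{LW} and of the bounds for matrices with displacement
structure~\cite{BT}, but it needs neither a formula for the eigenvectors nor
separated spectra.

\begin{theorem}\label{thm:rank}
Let $A=Q\operatorname{diag}(\lambda_j)Q^T$ with $Q$ orthogonal, and let
$\tau$ be an index set with $\operatorname{rank}A(\tau^c,\tau)\le k$. For
$c\in\R$ and $h>0$ put $K=\{j:|\lambda_j-c|\le h\}$ and
$K'=\{j:|\lambda_j-c|<3h\}$. For $0<\varepsilon<1$, the number of singular values
of $Q(\tau,K)$ that exceed $\varepsilon$ is at most
\[
2\|Q(\tau,K')\|_F^2+k\lceil\log_3(1/\varepsilon)\rceil .
\]
\end{theorem}

\begin{proof}
Let $d$ be this number, let $q=\lceil\log_3(1/\varepsilon)\rceil$, and let $P,P'$
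be the spectral projectors for $K,K'$. The space $\mathcal E$ of vectors supported
on $\tau$ has a $d$-dimensional subspace $\mathcal X$ on which
$\|Px\|\ge\varepsilon\|x\|$. For $y\in\mathcal E$, require successively that
$Ay,\dots,A^qy\in\mathcal E$. Each requirement imposes at most $k$ linear
conditions. Requiring also $x:=(A-c)^qy\in\mathcal X$ imposes at most $|\tau|-d$
more. This leaves a subspace $\mathcal Y\subseteq\mathcal E$ of dimension at least
$d-qk$, on which
\[
\varepsilon(3h)^q\|y-P'y\|\le\varepsilon\|x\|\le\|Px\|\le h^q\|P'y\|.
\]
Hence $\|P'y\|^2\ge\|y\|^2/2$ on $\mathcal Y$. Summing $\|P'y\|^2$ over an
orthonormal basis of $\mathcal E$ that extends one of $\mathcal Y$ gives
$\|Q(\tau,K')\|_F^2\ge(d-qk)/2$.
\end{proof}

For example, let $A$ have bandwidth $b$. Split the rows into $N_1$ consecutive
blocks and the spectral interval into $N_2$ intervals of equal length. Since
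$\|Q\|_F^2=n$, the numerical ranks of the resulting blocks add up to at most
$6n+2bN_1N_2\lceil\log_3(1/\varepsilon)\rceil$. They are therefore small on average
when $N_1N_2\approx n/b$. The construction below, which does not rely on
Theorem~\ref{thm:rank}, makes all ranks small and does not require knowing $Q$.

\subsection{Projection onto a window}

Fix $\rho,\delta\in(0,1/20]$ and put
\begin{equation}\label{eq:spm}
s=\lceil\log_2(4/\rho)\rceil,\qquad p=\lceil\log_3(4/(\delta\rho^2))\rceil,
\qquad m=2kps .
\end{equation}
Consider a symmetric matrix $H$ with $\|H\|\le2$ that will be coupled to other
matrices through a matrix $B$ with at most $k$ columns and $\|B\|\le1$. Let $J$ be
an interval, possibly unbounded, whose closure meets $[-2,2]$, and let $w\ge0$.
The \emph{core} is the set $\{\lambda:\dist(\lambda,J)<w+\rho\}$. The
\emph{shells} are the at most $2s$ intervals, on either side of $J$, given by
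\[
2^{j-1}\rho\le\dist(\lambda,J)-w<2^j\rho,\qquad j=1,\dots,s .
\]
Every eigenvalue of $H$ lies in the core or in one shell.
Algorithm~\ref{alg:compress} keeps all eigenvectors of the core and a polynomial
Krylov subspace in each shell. The shells contribute at most $m$ columns in total.
Treating them separately keeps their Ritz values away from $J$.

\begin{algorithm}[ht]
\caption{$[T,o]=\textsc{Compress}(H,B,J,w)$}\label{alg:compress}
\begin{algorithmic}[1]
\STATE Diagonalize $H$. Let $Y_{\rm core}$ hold the eigenvectors of the core and
$(Y_S,\Theta_S)$ the eigenpairs of shell $S$
\FOR{each shell $S$ containing eigenvalues, with midpoint $c_S$ and length $2h_S$}
\STATE By a QR factorization, compute an isometry $T_S$ with at most $kp$ columns
whose range contains the columns of $((\Theta_S-c_S)/h_S)^i\,Y_S^TB$ for
$i=0,\dots,p-1$
\ENDFOR
\STATE Let $T$ consist of the columns of $Y_{\rm core}$ and of all $Y_ST_S$
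\STATE Let $o$ be the sum of $\mathrm{rows}(T_S)-\mathrm{columns}(T_S)$ over the
shells to the left of $J$
\end{algorithmic}
\end{algorithm}

The next theorem allows many blocks to be compressed at once. Errors will then
grow by a constant factor per level of the recursion, however many blocks the
level has.

\begin{theorem}\label{thm:compress}
Let $[T_i,o_i]=\textsc{Compress}(H_i,B_i,J_i,w_i)$ for finitely many inputs as
above. Let $H,B,T$ be block diagonal with blocks $H_i,B_i,T_i$, and let
$o=\sum_io_i$. Let $M=H+BCB^T$ with $C$ symmetric and $\|C\|\le2$, and put
$M'=T^TMT$. If $|\theta|\le4$ and $\dist(\theta,J_i)\le w_i$ for all $i$, then
\begin{gather}
\|(M-\theta)Ty\|\le2\|(M'-\theta)y\|+\delta\|y\|\quad\text{for all }y,
\label{eq:res}\\
\nu(M',\theta-2\delta)\le\nu(M,\theta)-o\le\nu(M',\theta+2\delta).\label{eq:count}
\end{gather}
\end{theorem}

\begin{proof}
Let $S$ run over the shells, of all blocks, that contain eigenvalues, and pad
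$Y_S$ with zeros. Put $R=M-H$, $Z=I-TT^T$, and
\[
P=\sum_SY_SY_S^T,\qquad G=\sum_SY_S(\Theta_S-\theta)^{-1}Y_S^T,\qquad
D=\sum_S(c_S-\theta)Y_SY_S^T .
\]
Then $G(H-\theta)=(H-\theta)G=P$. Since $Z=\sum_SY_S(I-T_ST_S^T)Y_S^T$, we have
$ZP=Z$ and $ZD=DZ$. An eigenvalue $\lambda\in S$ satisfies $|\lambda-c_S|\le h_S$
and $\rho\le2h_S\le|\lambda-\theta|\le6$, and $|\theta-c_S|\ge3h_S$. Therefore
\[
\|G\|\le1/\rho,\qquad\|D\|\le9,\qquad\|P-DG\|\le1/2 .
\]
On each shell we use the identity
\begin{equation}\label{eq:taylor}
\frac1{\lambda-\theta}=-\sum_{i=0}^{p-1}\frac{(\lambda-c_S)^i}{(\theta-c_S)^{i+1}}
+\Big(\frac{\lambda-c_S}{\theta-c_S}\Big)^p\frac1{\lambda-\theta}.
\end{equation}
The contribution of the polynomial part to $GB$ is annihilated by $Z$, and the
last term has modulus at most $3^{-p}/\rho$. Thus
$\|ZGR\|\le2\cdot3^{-p}/\rho\le\delta\rho/2$. From now on we use only that $R$ is
symmetric and that
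\begin{equation}\label{eq:key}
\|ZGR\|\le\delta\rho .
\end{equation}

Let $x=Ty$ and $z=(M-\theta)x$. From $Gz=Px+GRx$ and $Zx=0$ we get $ZGz=ZGRx$.
Hence
\[
Zz=Z(P-DG)z+DZGRx,\qquad\text{so}\qquad\|Zz\|\le\tfrac12\|z\|+9\delta\rho\|y\|.
\]
Now \eqref{eq:res} follows from $\|z\|\le\|T^Tz\|+\|Zz\|$, $T^Tz=(M'-\theta)y$, and
$18\rho\le1$.

For \eqref{eq:count}, choose an orthonormal basis $W$ of the range of $Z$ shell by
shell. Then $W^TGW$ is block diagonal. Its blocks are negative definite for left
shells and positive definite for right shells. It therefore has exactly $o$
negative eigenvalues, and all its eigenvalues have modulus at least
$1/6>2\delta$. The square matrix $X=[T,\,GW]$ is invertible, because $[T,\,W]^TX$
is block triangular with diagonal blocks $I$ and $W^TGW$. Using $(H-\theta)GW=W$
and $T^TW=0$ we find
\[
X^T(M-\theta)X=\begin{bmatrix}M'-\theta&0\\0&W^TGW\end{bmatrix}
+\begin{bmatrix}0&T^TRGW\\W^TGRT&W^TGRGW\end{bmatrix}.
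\]
By \eqref{eq:key}, the last matrix has norm at most $\delta\rho+\delta\le2\delta$.
Sylvester's law of inertia and Weyl's inequality give \eqref{eq:count}.
\end{proof}

\section{Divide-and-conquer in the indices and in the spectrum}\label{sec:dc}

\subsection{HSS matrices and butterfly matrices}\label{sec:formats}

We use a perfect binary cluster tree with root $\tau_0=\{1,\dots,n\}$ on level
$0$. Every node $\tau$ other than a leaf is split into two sets $\alpha,\beta$ of
consecutive indices whose sizes differ by at most one. Write
$A_\tau=A(\tau,\tau)$. A symmetric matrix is \emph{in HSS form of rank $k\ge1$} if
the leaves have at most $2k$ elements and
\begin{equation}\label{eq:hss}
A_\tau=\begin{bmatrix}A_\alpha&U_\alpha C_\tau U_\beta^T\\
U_\beta C_\tau^TU_\alpha^T&A_\beta\end{bmatrix},\qquad
U_\tau=\begin{bmatrix}U_\alpha&\\&U_\beta\end{bmatrix}R_\tau ,
\end{equation}
where $U_\tau,R_\tau$ are isometries with at most $k$ columns, and with none at the
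root. The input consists of all $C_\tau,R_\tau$ and of $A_\tau,U_\tau$ for the
leaves. By \eqref{eq:hss}, the range of $A(\tau,\tau^c)$ lies in that of $U_\tau$.
A matrix of bandwidth $b$ has this form with $k=2b$: let $U_\tau$ select the first
$b$ and the last $b$ indices of $\tau$.

\begin{definition}\label{def:butterfly}
For every node $\tau$ of a cluster tree, let $\J_\tau$ be a finite partition of
$\R$ into intervals, called \emph{windows}. Assume that $\J_\tau=\{\R\}$ for
leaves, and that each $J\in\J_\tau$ lies in a window $J_\kappa\in\J_\kappa$ of each
descendant $\kappa$. Given \emph{transfer matrices} $T_{\tau,J}$, put
$V_{\tau,\R}=I$ for leaves and otherwise
\begin{equation}\label{eq:nest}
V_{\tau,J}=\begin{bmatrix}V_{\alpha,J_\alpha}&\\&V_{\beta,J_\beta}\end{bmatrix}
T_{\tau,J},\qquad
T_{\tau,J}=\begin{bmatrix}T^\alpha_{\tau,J}\\T^\beta_{\tau,J}\end{bmatrix}.
\end{equation}
A matrix with block columns $V_{\tau_0,J}Y_J$, $J\in\J_{\tau_0}$, is an
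\emph{adaptive butterfly matrix of rank $r$} if all $V_{\tau,J}$ and $Y_J$ have at
most $r$ columns.
\end{definition}

Each transfer matrix has at most $2r^2$ entries, so the format is useful when
there are $\Ot(n/r)$ of them. In the usual butterfly format~\cite{OWR,Li},
$\J_\tau$ depends only on the level of $\tau$.

\begin{remark}
That restriction has to be lifted for eigenvector matrices. If $A$ is diagonal
with increasing entries, its eigenvector matrix is $I$. About $\sqrt n$ row blocks
and one common partition into $\Ot(\sqrt n)$ groups of consecutive columns cut the
diagonal into $\Ot(\sqrt n)$ pieces. Some block then has rank at least $\sqrt n$,
up to logarithmic factors.
\end{remark}

A \emph{dense operation} is a matrix sum or product, a QR factorization, or a
symmetric eigendecomposition. We fix $\omega\in(2,3]$ such that these cost
$\Ot(d^\omega)$ for matrices of order $d\le\Oh(n)$. Classical algorithms give
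$\omega=3$. By~\cite{DDH,Shah}, any $\omega$ above the exponent of matrix
multiplication is admissible, with a randomized eigensolver. All other steps of our
algorithms are deterministic. Dense operations are treated as exact until
Section~\ref{sec:inexact}.

\subsection{The algorithm}

Let $\|A\|\le1$, $n\ge2$, and $0<\varepsilon<1$. We choose
\begin{equation}\label{eq:par}
\gamma=\frac{\varepsilon}{2n^3},\qquad\rho=\frac{\gamma}{6n},\qquad
\delta=\frac{\varepsilon\rho}{100n^3},\qquad\eta=3n\delta,
\end{equation}
and define $s,p,m$ by \eqref{eq:spm}. Then $m=\Theta(k\log^2(n/\varepsilon))$. If
$n\le m$, we diagonalize $A$ by one dense operation. Otherwise we cut the tree at
the first level $L$ on which all nodes have at most $m$ elements, and assemble
$A_\tau,U_\tau$ for the new leaves by \eqref{eq:hss}. This costs
$\Ot(nm^{\omega-1})$ operations. The new leaves have at least $m/2\ge k$ elements,
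and
\[
2^L<2n/m\le n,\qquad L+1\le n,\qquad 2kL\le m,\qquad(2L+1)\delta\le\eta<\rho/2 .
\]

For each node and window, Algorithm~\ref{alg:dc} stores the projections
$H_{\tau,J}$ and $B_{\tau,J}$ of the diagonal block and of $U_\tau$. It also stores
the number $o_{\tau,J}$ of directions discarded to the left of $J$. The data of two
children are merged by
\begin{equation}\label{eq:merge}
H^+_{\tau,J}=\begin{bmatrix}H_{\alpha,J_\alpha}&
B_{\alpha,J_\alpha}C_\tau B_{\beta,J_\beta}^T\\
B_{\beta,J_\beta}C_\tau^TB_{\alpha,J_\alpha}^T&H_{\beta,J_\beta}\end{bmatrix},
\qquad
B^+_{\tau,J}=\begin{bmatrix}B_{\alpha,J_\alpha}&\\&B_{\beta,J_\beta}\end{bmatrix}R_\tau .
\end{equation}
The windows of a node are the half-open intervals into which a finite set of
\emph{breakpoints} cuts $\R$. Breakpoints are drawn from lists $\Li_\tau$ of
approximate eigenvalues. A large cluster of nearly equal eigenvalues could not be
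divided among windows, so we prevent such clusters by a tiny shift of one child
before each merge.

\begin{algorithm}[ht]
\caption{D\&C computation of a butterfly eigendecomposition}\label{alg:dc}
\begin{algorithmic}[1]
\STATE For each leaf set $\J_\tau=\{\R\}$, $H_{\tau,\R}=A_\tau$,
$B_{\tau,\R}=U_\tau$, $o_{\tau,\R}=0$, and let $\Li_\tau$ list the eigenvalues of
$A_\tau$ in increasing order
\FOR{$\ell=L-1,\dots,0$ and each node $\tau$ on level $\ell$, with children
$\alpha,\beta$}
\STATE\label{l:shift} Find $t\in[0,\varepsilon/(2n)]$ with $|x-y-t|\ge\gamma$ for
all $x\in\Li_\alpha$, $y\in\Li_\beta$
\STATE Shift $\Li_\beta$, the windows of $\beta$, and all $H_{\beta,J}$ by $+t$
\STATE\label{l:break} Take as breakpoints of $\tau$ those of $\alpha$, those of
$\beta$, and every $m$th entry of the sorted concatenation of $\Li_\alpha$ and
$\Li_\beta$
\FOR{$J\in\J_\tau$}
\STATE $[T_{\tau,J},o]\gets
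\textsc{Compress}(H^+_{\tau,J},B^+_{\tau,J},J,(3\ell+3)\rho)$
\STATE $H_{\tau,J}\gets T_{\tau,J}^TH^+_{\tau,J}T_{\tau,J}$, \
$B_{\tau,J}\gets T_{\tau,J}^TB^+_{\tau,J}$, \
$o_{\tau,J}\gets o_{\alpha,J_\alpha}+o_{\beta,J_\beta}+o$
\STATE Compute the eigenvalues $\theta_1\le\theta_2\le\cdots$ of $H_{\tau,J}$. If
$\dist(\theta_j,J)\le\rho$, record $\theta_j$ as a candidate with label
$o_{\tau,J}+j$
\ENDFOR
\STATE\label{l:list} Let $\Li_\tau$ contain one candidate for each label
$1,\dots,|\tau|$
\ENDFOR
\STATE Sort $\Li_{\tau_0}$ and cut it into chains wherever two neighbors differ by
at least $\rho/(2n)$. Assign each chain to the window of $\tau_0$ containing its
smallest entry
\STATE\label{l:final} For $J\in\J_{\tau_0}$, let $(Y_J,\Lambda_J)$ hold the
eigenpairs of $H_{\tau_0,J}$ with numbers $i-o_{\tau_0,J}$, where $i$ runs over the
labels assigned to $J$
\RETURN $\Lambda=\blk(\Lambda_J)$ and the butterfly matrix $Q$ given by the
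$T_{\tau,J}$ and $Y_J$
\end{algorithmic}
\end{algorithm}

Line~\ref{l:shift} is done by bisection. Start from $[0,\varepsilon/(2n))$ and
repeatedly keep a half that contains at most half of the remaining differences
$x-y$. Each count takes one pass through the two sorted lists. There are at most
$n^2/4$ differences, so none remains after $q$ steps if $n^2/4<2^q\le n^2/2$. The
final interval has length at least $2\gamma$, and we take its midpoint.

\subsection{Analysis of Algorithm~\ref{alg:dc}}

Let $\widehat A$ denote $A$ with the shifts made so far, each adding $tI$ to the
diagonal block of $\beta$. Then $\widehat A-A$ is diagonal and
$\|\widehat A-A\|\le L\varepsilon/(2n)\le\varepsilon/2$. In the analysis, a shift
of $\beta$ is also applied to the data of its descendants. This changes no transfer
matrix, because Algorithm~\ref{alg:compress} is invariant under a common shift of
$H$ and $J$. By induction, the $V_{\tau,J}$ are isometries and
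\[
H_{\tau,J}=V_{\tau,J}^T\widehat A_\tau V_{\tau,J},\qquad
B_{\tau,J}=V_{\tau,J}^TU_\tau .
\]
The same formulas hold for $H^+_{\tau,J},B^+_{\tau,J}$ with
$\blk(V_{\alpha,J_\alpha},V_{\beta,J_\beta})$ in place of $V_{\tau,J}$. In
particular, all computed eigenvalues and breakpoints lie in $[-2,2]$, and all
inputs of Algorithm~\ref{alg:compress} are admissible. We write
\[
J^{(i)}=\{\theta\in[-3,3]:\dist(\theta,J)\le i\rho\}.
\]
The next three lemmas concern a node $\tau$ on a level $\ell<L$, at the time it is
processed, and a window $J\in\J_\tau$. They are applied to the nodes in the order
of the algorithm.

\begin{lemma}\label{lem:inv}
For $\theta\in J^{(2)}$ and all $y$,
\begin{gather}
\|(\widehat A_\tau-\theta)V_{\tau,J}y\|\le
2^L\|(H_{\tau,J}-\theta)y\|+(2^L-1)\delta\|y\|,\label{eq:res2}\\
\nu(H_{\tau,J},\theta-\eta)\le\nu(\widehat A_\tau,\theta)-o_{\tau,J}
\le\nu(H_{\tau,J},\theta+\eta).\label{eq:count2}
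\end{gather}
With $H^+_{\tau,J}$ and $o_{\alpha,J_\alpha}+o_{\beta,J_\beta}$ in place of
$H_{\tau,J}$ and $o_{\tau,J}$, inequality \eqref{eq:count2} holds for all
$\theta\in J^{(3\ell+5)}$.
\end{lemma}

\begin{proof}
For $\ell\le i\le L$, let $\kappa$ run over the nodes on level $i$ contained in
$\tau$, with $J_\tau=J$. Put $V_i=\blk(V_{\kappa,J_\kappa})$ and
$M_i=V_i^T\widehat A_\tau V_i$. Then $M_L=\widehat A_\tau$,
$M_{\ell+1}=H^+_{\tau,J}$, and $M_\ell=H_{\tau,J}$.

The symmetric matrix
$\widehat A_\tau-\blk(\widehat A_\kappa)=A_\tau-\blk(A_\kappa)$ has norm at most $2$,
and its range lies in that of $U=\blk(U_\kappa)$. So it equals $UCU^T$ with $C$
symmetric and $\|C\|\le2$. For $i<L$ it follows that
\[
M_{i+1}=H+BCB^T,\qquad M_i=T^TM_{i+1}T,
\]
where $H,B,T$ are block diagonal with blocks $H^+_{\kappa,J_\kappa}$,
$B^+_{\kappa,J_\kappa}$, $T_{\kappa,J_\kappa}$. Since $J\subseteq J_\kappa$,
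Theorem~\ref{thm:compress} applies to this step at every $\theta\in[-4,4]$ with
$\dist(\theta,J)\le(3i+3)\rho$.

Iterating \eqref{eq:res} gives \eqref{eq:res2}. Iterating \eqref{eq:count} for
$i=L-1,\dots,\ell$ moves $\theta$ by at most $2L\delta\le\eta<\rho$ in total. Every
step is thus admissible, and \eqref{eq:count2} follows. The last assertion uses
only the steps $i\ge\ell+1$, which allow $\dist(\theta,J)\le(3\ell+6)\rho$.
\end{proof}

\begin{lemma}\label{lem:list}
Let $\lambda_1\le\lambda_2\le\cdots$ and $\theta_1\le\theta_2\le\cdots$ be the
eigenvalues of $\widehat A_\tau$ and $H_{\tau,J}$, and let $i=o_{\tau,J}+j$. If one
of $\lambda_i,\theta_j$ exists and lies in $J^{(1)}$, then both exist and
$|\lambda_i-\theta_j|\le\eta$. Consequently, line~\ref{l:list} is well defined, and
the entry of $\Li_\tau$ with label $i$ is within $\eta$ of $\lambda_i$.
\end{lemma}

\begin{proof}
Suppose $\lambda_i\in J^{(1)}$. At $\theta=\lambda_i$, \eqref{eq:count2} gives
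$\nu(H_{\tau,J},\lambda_i-\eta)\le j-1$. At $\theta$ slightly above $\lambda_i$, it
gives $j\le\nu(H_{\tau,J},\theta+\eta)$. So $\theta_j$ exists and is within $\eta$
of $\lambda_i$.

Suppose $\theta_j\in J^{(1)}$. Then \eqref{eq:count2} gives
$\nu(\widehat A_\tau,\theta_j-\eta)\le i-1$, and $\nu(\widehat A_\tau,\theta)\ge i$
for $\theta$ slightly above $\theta_j+\eta$. So $\lambda_i$ exists and is within
$\eta$ of $\theta_j$.

By the first case, the window containing $\lambda_i$ supplies a candidate with
label $i$. By the second, every candidate has the stated accuracy.
\end{proof}

\begin{lemma}\label{lem:size}
The matrix $T_{\tau,J}$ has at most $6m$ columns, and
$|\J_\tau|\le1+L|\tau|/m$.
\end{lemma}

\begin{proof}
Call an interval \emph{short} if its length is at most $\gamma/2$. By
line~\ref{l:shift} and Lemma~\ref{lem:list}, the spectra of $\widehat A_\alpha$ and
$\widehat A_\beta$ are at least $\gamma-2\eta>\gamma/2$ apart. A short interval
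therefore meets at most one of them. The matrix
$\widehat A_\tau-\blk(\widehat A_\alpha,\widehat A_\beta)$ has at most $k$ positive
and $k$ negative eigenvalues, so adding it changes the number of eigenvalues in any
interval by at most $2k$. Leaves have order at most $m$. By induction over the
levels, a short interval contains at most $m+2k(L-1)$ eigenvalues of
$\blk(\widehat A_\alpha,\widehat A_\beta)$.

We now count the eigenvalues of this block diagonal matrix in $J^{(3\ell+5)}$.
Those lying in $J$ at distance more than $\rho$ from its endpoints have their list
entries in the interior of $J$. By line~\ref{l:break}, there are fewer than $m$ of
them. The others lie in at most two intervals of length
$(3\ell+6)\rho\le3n\rho=\gamma/2$. Hence the number of eigenvalues of
$\widehat A_\tau$ in $J^{(3\ell+5)}$ is at most
\[
m+2\big(m+2k(L-1)\big)+2k\le5m .
\]

Write $J^{(3\ell+5)}=[a,b]$. The last assertion of Lemma~\ref{lem:inv}, used at $a$
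and at $b$, yields
\[
\nu(H^+_{\tau,J},b-\eta)-\nu(H^+_{\tau,J},a+\eta)\le
\nu(\widehat A_\tau,b)-\nu(\widehat A_\tau,a)\le5m .
\]
The core eigenvalues of $H^+_{\tau,J}$ lie in $[-2,2]$ and within $(3\ell+4)\rho$ of
$J$, so all of them are counted on the left. The shells add at most $m$ columns.

Finally, the nodes contained in $\tau$ on any one level create at most $|\tau|/m$
breakpoints, and leaves create none.
\end{proof}

\begin{theorem}\label{thm:butterfly}
Let $A\in\R^{n\times n}$, $n\ge2$, be symmetric and in HSS form of rank $k$, with
$\|A\|\le1$, and let $0<\varepsilon<1$. With $\Ot(nk^{\omega-1})$ operations,
Algorithm~\ref{alg:dc} computes $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and
an $n\times n$ adaptive butterfly matrix $Q$ of rank
$r=6m=\Oh(k\log^2(n/\varepsilon))$ with $\Oh((n/r)\log^2n)$ transfer matrices.
There is an orthogonal matrix $Q_0$ such that
\[
\|Q-Q_0\|\le\varepsilon/10\qquad\text{and}\qquad
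\|A-\widetilde A\|\le\varepsilon,\quad\text{where }
\widetilde A:=Q_0\Lambda Q_0^T .
\]
\end{theorem}

\begin{proof}
We may assume $n>m$. By Lemma~\ref{lem:size} there are at most $L(L+1)n/m$ transfer
matrices. Each needs $\Oh(s)$ dense operations of order at most $12m$. Sorting and
bisection cost $\Ot(n)$ per level. This proves the claims on size and cost.

A chain has diameter less than $\rho/2$. If label $i$ is assigned to $J$, the $i$th
eigenvalue of $\widehat A$ therefore lies in $J^{(1)}$. By Lemma~\ref{lem:list},
line~\ref{l:final} is well defined. The eigenvalue $\mu_i$ that it selects lies in
$J^{(2)}$ and within $2\eta$ of the list entry with label $i$. So $Q$ has exactly
$n$ columns $x_i$. They are unit vectors, and by \eqref{eq:res2} their residuals
$z_i=(\widehat A-\mu_i)x_i$ satisfy
\begin{equation}\label{eq:res3}
\|z_i\|\le n\delta .
\end{equation}

Columns from the same window are orthogonal. Columns from different windows belong
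to different chains, so $|\mu_i-\mu_j|\ge\rho/(2n)-4\eta\ge\rho/(4n)$. The identity
$(\mu_i-\mu_j)x_i^Tx_j=x_i^Tz_j-z_i^Tx_j$ then gives $|x_i^Tx_j|\le8n^2\delta/\rho$.
The orthogonal polar factor $Q_0$ of $Q$ thus satisfies
\[
\|Q-Q_0\|\le\|Q^TQ-I\|\le8n^3\delta/\rho=0.08\,\varepsilon .
\]
Consequently,
\[
\|\widehat A-\widetilde A\|=\|\widehat AQ_0-Q_0\Lambda\|
\le n^{3/2}\delta+4\|Q-Q_0\|\le\varepsilon/2 .
\]
Together with $\|\widehat A-A\|\le\varepsilon/2$, this completes the proof.
\end{proof}

\section{Entries of arbitrary matrix functions}\label{sec:functions}

\subsection{The diagonal and other selected entries}

We approximate the matrix function by $F=Qf(\Lambda)Q^T$. As $f(\Lambda)$ is
diagonal, disjoint windows do not interact in this product. This is what makes
selected entries cheap.

\begin{theorem}\label{thm:main}
In the setting of Theorem~\ref{thm:butterfly}, let $f$ be any complex-valued
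function on $\{\mu_1,\dots,\mu_n\}$. Then
\begin{equation}\label{eq:ferr}
\|F-f(\widetilde A)\|\le\varepsilon\max_i|f(\mu_i)| .
\end{equation}
Given the values $f(\mu_i)$, one can compute
\begin{enumerate}
\item[(a)] for any fixed integer $d$, all entries $F_{ij}$ with $|j-i-d|\le k$, and
in particular the diagonal, with $\Ot(nk^{\omega-1})$ operations;
\item[(b)] any $N$ prescribed entries of $F$ with $\Ot(\sqrt N\,nk^{\omega-1})$
operations;
\item[(c)] the product of $Q$, $Q^T$, or $F$ with a vector with $\Ot(nk)$
operations, and any single entry of $Q$ with $\Ot(k^2)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $f(\widetilde A)=Q_0f(\Lambda)Q_0^T$ and $\|Q-Q_0\|\le\varepsilon/10$,
inequality \eqref{eq:ferr} holds even with $\varepsilon/4$ in place of
$\varepsilon$. For the costs we may assume $n>m$.

For a root window $K$, define $Y_{\tau_0,K}=Y_K$, and
$Y_{\alpha,K}=T^\alpha_{\tau,K_\tau}Y_{\tau,K}$ for each child $\alpha$ of a node
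$\tau$. By \eqref{eq:nest}, the rows $\tau$ of block column $K$ of $Q$ equal
$V_{\tau,K_\tau}Y_{\tau,K}$. For a leaf this is $Y_{\tau,K}$. One entry of $Q$
therefore takes $L$ matrix-vector products of order at most $6m$.

Let $x$ be a vector with blocks $x_K$, and put
$v_{\tau,J}=\sum_{K\subseteq J}Y_{\tau,K}x_K$. For $E\in\J_\alpha$ we have
$v_{\alpha,E}=\sum_{J\subseteq E}T^\alpha_{\tau,J}v_{\tau,J}$, and at the leaves these
vectors are the blocks of $Qx$. This recursion uses each transfer matrix once, and
so does its transpose. This proves (c).

For nodes $\tau,\tau'$ on the same level and intersecting windows $J\in\J_\tau$,
$J'\in\J_{\tau'}$, define
\[
X^{\tau,\tau'}_{J,J'}=\sum_{K\subseteq J\cap J'}
Y_{\tau,K}\,f(\Lambda_K)\,Y_{\tau',K}^T .
\]
At the root these are the matrices $Y_Kf(\Lambda_K)Y_K^T$. For two leaves,
$X^{\tau,\tau'}_{\R,\R}=F(\tau,\tau')$. For children $\alpha$ of $\tau$ and $\alpha'$
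of $\tau'$, grouping the root windows by $(K_\tau,K_{\tau'})$ gives
\begin{equation}\label{eq:down}
X^{\alpha,\alpha'}_{E,E'}=
\sum_{\substack{J\subseteq E,\ J'\subseteq E'\\J\cap J'\ne\emptyset}}
T^\alpha_{\tau,J}\,X^{\tau,\tau'}_{J,J'}\,(T^{\alpha'}_{\tau',J'})^T .
\end{equation}

Call $(\tau,\tau')$ \emph{active} if $\tau\times\tau'$ contains a requested entry.
The parents of an active pair form an active pair, so we can evaluate
\eqref{eq:down} from the root downwards on active pairs only. Two partitions of
$\R$ into intervals have fewer than $|\J_\tau|+|\J_{\tau'}|$ intersecting pairs. By
Lemma~\ref{lem:size}, this number is $\Oh(Ln/(2^\ell m))$ on level $\ell$. If level
$\ell$ has $a_\ell$ active pairs, we need
\[
\Oh\Big(\frac{Ln}{m}\sum_{\ell<L}2^{-\ell}a_\ell\Big)
\]
dense operations of order at most $6m$. In case (a) we have $a_\ell=\Oh(2^\ell)$,
because the nodes of a level have at least $k$ elements and nearly equal sizes. The
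sum is then $\Oh(L)$. In case (b) we have $a_\ell\le\min\{4^\ell,N\}$, and the sum
is $\Oh(\sqrt N)$.
\end{proof}

Regularity of $f$ matters only in passing from the backward to the forward error.

\begin{corollary}\label{cor:forward}
In the setting of Theorem~\ref{thm:main}, suppose that $f$ has Lipschitz constant
$c_f$ on the set of points within $\varepsilon$ of the spectrum of $A$. Then
\[
\|F-f(A)\|\le\varepsilon\big(c_f\sqrt n+\max_i|f(\mu_i)|\big).
\]
\end{corollary}

\begin{proof}
If $Ax=\lambda x$ and $\widetilde Ay=\mu y$, then
$x^T(f(A)-f(\widetilde A))y=(f(\lambda)-f(\mu))x^Ty$ and
$x^T(A-\widetilde A)y=(\lambda-\mu)x^Ty$. Summing squared moduli over two
orthonormal eigenbases gives
$\|f(A)-f(\widetilde A)\|_F\le c_f\|A-\widetilde A\|_F\le c_f\sqrt n\,\varepsilon$.
Now use \eqref{eq:ferr}.
\end{proof}

\subsection{Inexact dense operations}\label{sec:inexact}

We say that the dense operations have \emph{accuracy $u$} if the following holds.
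\begin{itemize}
\item Sums and products have normwise error at most $u$ relative to the norms of
the operands.
\item The eigendecomposition of $H$ returns a diagonal matrix $\Theta$ and a matrix
within $u$ of an orthogonal $Y^\circ$ with
$\|H-Y^\circ\Theta Y^{\circ T}\|\le u\|H\|$.
\item The QR factorization of $X$ returns a matrix within $u$ of an isometry
$T^\circ$ with $\|X-T^\circ T^{\circ T}X\|\le u\|X\|$.
\end{itemize}
The usual backward stable routines satisfy this with $u$ equal to the unit roundoff
times a polynomial in the order. Sorting, bisection, and the comparison and
shifting of list entries and breakpoints are done exactly on the computed numbers.

\begin{theorem}\label{thm:inexact}
There is an absolute constant $c$ such that Theorem~\ref{thm:butterfly} remains true
if the dense operations have accuracy $u\le(\varepsilon/n)^c$. The entries computed
in Theorem~\ref{thm:main}(a) and (b) then differ from those of $f(\widetilde A)$ by
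at most $\varepsilon\max_i|f(\mu_i)|$.
\end{theorem}

\begin{proof}
Write $\Oh^*(u)$ for a quantity bounded by $(n/\varepsilon)^{\Oh(1)}u$. Replace each
computed eigenvector matrix and each $T_S$ by the nearby exact isometry. This
defines isometries $T^\circ_{\tau,J}$, and through \eqref{eq:nest} isometries
$V^\circ_{\tau,J}$ and a matrix $Q^\circ$. We repeat the analysis for these.

The stored $H_{\tau,J},B_{\tau,J},H^+_{\tau,J},B^+_{\tau,J}$ differ from the
corresponding exact projections of $\widehat A_\tau$ and $U_\tau$ by $\Oh^*(u)$.
Indeed, passing to a parent takes a bounded number of sums and products of matrices
of bounded norm. This multiplies the deviation by at most an absolute constant and
adds $\Oh(u)$, and there are $L\le\log_2n$ levels.

In the proof of Lemma~\ref{lem:inv}, let the blocks of $H$ now be the matrices
$Y^\circ\Theta Y^{\circ T}$ from Algorithm~\ref{alg:compress}. Their eigenvalues are
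exactly the numbers that were sorted into core and shells. The matrix
$R=M_{i+1}-H$ is symmetric and within $\Oh^*(u)$ of $BCB^T$. The Krylov vectors of
Algorithm~\ref{alg:compress} are within $\Oh^*(u)$ of the range of $T_S^\circ$. Both
$\|G\|$ and the coefficients of $((\lambda-c_S)/h_S)^i$ in \eqref{eq:taylor} are at
most $1/\rho$ in modulus. Hence $\|ZGR\|\le\delta\rho/2+\Oh^*(u)$. For large $c$ this
is \eqref{eq:key}, so \eqref{eq:res} and \eqref{eq:count} hold.

For large $c$, the computed eigenvalues of the leaves, of $H^+_{\tau,J}$, and of
$H_{\tau,J}$ are within $\delta$ of those of the exact projections. Since
$(2L+1)\delta\le\eta$, the counting statements of Lemma~\ref{lem:inv} hold for the
computed eigenvalues. Lemmas~\ref{lem:list} and~\ref{lem:size} follow as before.
The eigenvectors in line~\ref{l:final} have residuals $\Oh^*(u)\le\delta/n$ with
respect to the exact projection, so \eqref{eq:res2} still implies \eqref{eq:res3}.
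Thus the proof of Theorem~\ref{thm:butterfly} applies to $Q^\circ$, and
$\|Q-Q^\circ\|=\Oh^*(u)\le0.02\,\varepsilon$.

Finally, the evaluation of \eqref{eq:down} consists of polynomially many operations
on matrices of norm $\Oh(n)\max_i|f(\mu_i)|$. On its way to a given leaf block, each
error is multiplied by at most $2L$ matrices of norm at most $1+\Oh(u)$. This adds
$\Oh^*(u)\max_i|f(\mu_i)|$ to the error $\frac{\varepsilon}{4}\max_i|f(\mu_i)|$ found
in the proof of Theorem~\ref{thm:main}.
\end{proof}

\subsection{Examples}

\paragraph{Oscillatory and discontinuous functions.}
Let $A$ be symmetric of bandwidth $b$ with $\|A\|\le1$. By
Corollary~\ref{cor:forward}, the diagonal of $e^{\mathrm itA}$ can be computed to
accuracy $\varepsilon$ with $nb^{\omega-1}$ operations times a power of
$\log(n(1+|t|)/\varepsilon)$. The same holds for the Chebyshev polynomial of degree
$t$, which includes the example from the introduction. It also holds for the
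spectral projector onto any union of intervals whose endpoints are at least $1/t$
away from the spectrum, regardless of the number of intervals. One run of
Algorithm~\ref{alg:dc} serves all these functions.

\paragraph{Grids.}
A symmetric nearest-neighbor operator with arbitrary coefficients on a square or
cubic grid of $n$ points has bandwidth $n^{1/2}$ or $n^{2/3}$. With $\omega=2.38$,
its butterfly eigendecomposition and the diagonal in Theorem~\ref{thm:main} cost
$\Ot(n^{1.69})$ and $\Ot(n^{1.92})$ operations, respectively. The bound
$\Oh(k^2n\log^2n)$ of~\cite{Vogel,OX} gives the exponents $2$ and $7/3$. This gain
relies on fast matrix multiplication.

\paragraph{Orthogonal polynomials.}
Let $p_0,p_1,\dots$ be the orthonormal polynomials of a probability measure with
infinite support in $[-1,1]$. Let $\xi_j$ and $w_j$ be the nodes and weights of its
$n$-point Gauss rule, and let $g$ be the smallest distance between two nodes.

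\begin{corollary}
Let $n\ge2$ and $0<\varepsilon<1$. Up to the order and signs of its columns, the
matrix $\Phi=(\sqrt{w_j}\,p_{i-1}(\xi_j))_{i,j=1}^n$ is within $\varepsilon$ of an
adaptive butterfly matrix of rank $\Oh(\log^2(2n/(\varepsilon g)))$. Given the
recurrence coefficients, this matrix can be constructed and applied with $n$
operations times a power of $\log(2n/(\varepsilon g))$.
\end{corollary}

\begin{proof}
The matrix $\Phi$ is an orthogonal eigenvector matrix of the Jacobi matrix, which is
tridiagonal, has norm at most one, and has eigenvalues $\xi_j$. Apply
Theorem~\ref{thm:butterfly} with tolerance $\varepsilon'=\varepsilon g/(5\sqrt n)$.
After sorting, $|\mu_j-\xi_j|\le\varepsilon'$. The $j$th column of $Q_0$ has residual
at most $\varepsilon'$ for $\mu_j$, and all other nodes are at least $g/2$ away from
$\mu_j$. So the sine of its angle with the $j$th column of $\Phi$ is at most
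$2\varepsilon'/g$. After adjusting signs,
$\|Q-\Phi\|\le3\sqrt n\,\varepsilon'/g+\varepsilon'/10\le\varepsilon$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For real symmetric banded and HSS matrices, the cost of computing the diagonal of
$f(A)$ with a small backward error is not tied to polynomial or rational
approximation of $f$. It is nearly linear in $n$ for every $f$, even when $f(A)$
itself has no useful low-rank structure. The reason is that the eigenvectors have an
adaptive butterfly structure, which can be computed from dense operations on small
matrices.

The results are theoretical. Our parameters were chosen to keep the proofs short,
the resulting constants are large, and we have not tested an implementation.
Theorem~\ref{thm:rank} suggests that one logarithm can be removed from the butterfly
rank. Our proofs use symmetry throughout and do not cover nonsymmetric matrices.

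\end{document}
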